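# A Short Proof of the Generalised Structure Theorem for Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the generalised structure theorem of Tyler and Zanetti, including its recursive form. The theorem bounds the distance from the bottom eigenvectors of a Hermitian matrix to the span of orthonormal vectors with small Rayleigh quotients. Informally, we measure how much closer each eigenvector gets to this span when a new group of vectors is added to it. The proof then reduces to one equality followed by two termwise inequalities. It also gives a stronger conclusion: the bound previously known for the last group of eigenvectors holds for all the groups together.

## 1 Introduction

Spectral Clustering [1] partitions a graph by running $k$-means on coordinates read off from the bottom eigenvectors of a matrix associated with the graph. To explain its success, one usually proves a *structure theorem*, which says that these eigenvectors lie near the span of the cluster indicator vectors.

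The structure theorem of Peng, Sun and Zanetti [2] concerns the normalised Laplacian and clusters of small conductance. Tyler and Zanetti [3] extended it to all Hermitian positive semidefinite matrices and all orthonormal families of "indicator vectors". Their result has a basic form [3, Theorem 1] and a more general recursive form [3, Theorem 4]. The latter assumes that the first $q$ eigenvectors have already been approximated, and bounds the error for the next $k-q$. It is this form that handles hierarchies of clusters.

Our contribution is a simpler proof of both forms. We work with the *decrease* in the squared distance from each eigenvector to the span of the indicator vectors, as the number of these vectors grows from $q$ to $k$. The decreases are nonnegative, and the Rayleigh quotients determine a weighted sum of them exactly. Rounding the weights up gives the theorem. The only tools are Pythagoras' theorem and expansion in an eigenbasis.

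The argument also proves more. The right-hand side of the recursive theorem bounds the error of all $k$ eigenvectors, so the errors of successive groups do not need to be added together.

### 1.1 Related work

The theorem of [2] was refined by Kolev and Mehlhorn [4], Mizutani [5], and Macgregor and Sun [6]. The proof in [6] is the simplest we know in this line of work. It bounds the distance from each indicator vector to the bottom eigenspace, and then exchanges the roles of the two families by double counting. After a shift of the matrix, it yields the basic form of the theorem. For the recursive form, the only proof we know is that of [3], which follows the same plan using the blocks of a unitary change-of-basis matrix.

Related inequalities have a longer history. For $k=1$, the basic form is Eckart's inequality [7]. Comparing all eigenvalues with one threshold inside a trace is the standard way to prove Fan's minimum principle [8], and we use that device too. Stability versions of Fan's principle, with the gap $\lambda_{k+1}-\lambda_k$ in the denominator, appear in matrix analysis [9, 10], statistics [11] and clustering [12]. The closest to our calculation is a weighted identity of Reiß and Wahl [13, Lemma 2.6], from which the basic form can also be deduced. We therefore claim no novelty for the threshold device. What we add is its application to the decrease of the distances between two nested spans, which replaces the block analysis of [3].

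### 1.2 Organisation

Section 2 fixes notation. Section 3 proves both forms of the theorem in full and compares the proofs with earlier ones. The Appendix contains the proofs of some consequences, none of which is needed for the main argument.

## 2 Background

Let $M\in\mathbb C^{N\times N}$ be Hermitian and positive semidefinite. We fix an orthonormal eigenbasis $f_1,\dots,f_N$, with eigenvalues $0\le\lambda_1\le\dots\le\lambda_N$. For $1\le k<N$, we fix any orthonormal vectors $g_1,\dots,g_k\in\mathbb C^N$ and write $\gamma_i=g_i^*Mg_i$.

For $0\le t\le k$, let $W_t=\operatorname{span}\{g_1,\dots,g_t\}$, with $W_0=\{0\}$. The point of $W_t$ nearest to $f_j$ is the orthogonal projection $\sum_{i\le t}(g_i^*f_j)g_i$. By Pythagoras' theorem, the squared distance from $f_j$ to $W_t$ is

$$
r_t(j)=1-\sum_{i=1}^t|g_i^*f_j|^2\qquad(1\le j\le N). \tag{1}
$$

We write

$$
E_t=\sum_{j=1}^t r_t(j)
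$$

for the least total squared error with which $f_1,\dots,f_t$ can be approximated in $W_t$. In particular, $E_0=0$.

Expanding the unit vector $g_i$ in the eigenbasis gives

$$
\lambda_{k+1}-\gamma_i=g_i^*(\lambda_{k+1}I-M)g_i=\sum_{j=1}^N(\lambda_{k+1}-\lambda_j)\,|g_i^*f_j|^2. \tag{2}
$$

Graphs are needed only for Corollary 2. An undirected graph with adjacency matrix $A$ and degree matrix $D$ has normalised Laplacian $\mathcal L=I-D^{-1/2}AD^{-1/2}$. The conductance $\Phi(S)$ of a nonempty vertex set $S$ is the weight of the edges leaving $S$, divided by the sum of the degrees in $S$. The minimum of $\max_i\Phi(S_i)$ over partitions into $k$ nonempty sets is denoted by $\rho(k)$.

## 3 The generalised Structure Theorem

We begin with the basic form. It is the case $q=0$ of Theorem 3 below, but its proof shows the idea in a single line.

**Theorem 1** ([3, Theorem 1]). *Suppose $\lambda_{k+1}>\lambda_1$. There are $\hat g_1,\dots,\hat g_k\in W_k$ with*

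$$
\sum_{i=1}^k\|f_i-\hat g_i\|^2\le\frac{\sum_{i=1}^k\gamma_i-k\lambda_1}{\lambda_{k+1}-\lambda_1}.
$$

*Proof.* For every $j\le N$, let $\hat g_j=\sum_{i\le k}(g_i^*f_j)g_i$. Summing (2) over $i$ gives

$$
\sum_{i=1}^k(\lambda_{k+1}-\gamma_i)
=\sum_{j=1}^N(\lambda_{k+1}-\lambda_j)\|\hat g_j\|^2
\le(\lambda_{k+1}-\lambda_1)\sum_{j=1}^k\bigl(1-\|f_j-\hat g_j\|^2\bigr),
$$

since the terms with $j>k$ are nonpositive, $\lambda_j\ge\lambda_1$, and $\|\hat g_j\|^2=1-\|f_j-\hat g_j\|^2$. Rearranging proves the claim. ∎

For the normalised Laplacian, we obtain the bound of Macgregor and Sun [6, Theorem 1(2)].

**Corollary 2.** *Let $M=\mathcal L$ for a connected undirected graph. Let $S_1,\dots,S_k$ attain $\rho(k)$, let $\chi_i$ be the $0/1$ indicator vector of $S_i$, and put $g_i=D^{1/2}\chi_i/\|D^{1/2}\chi_i\|$. Then $E_k\le k\rho(k)/\lambda_{k+1}$.*

When the bottom eigenvalues fall into several groups, comparing every $\gamma_i$ with $\lambda_1$ is wasteful. The recursive form compares the last group with $\lambda_{q+1}$ instead. Part (b) of the next theorem is [3, Theorem 4], where the positivity of the denominator is implicit. Part (a) is the stronger inequality that our proof produces.

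**Theorem 3** (Recursive Structure Theorem). *Let $0\le q<k$ and suppose $\lambda_{k+1}>\lambda_{q+1}$.*

*(a) We have*

$$
E_k\le\frac{\sum_{i=q+1}^k(\gamma_i-\lambda_{q+1})+(\lambda_{k+1}-\lambda_1)E_q}{\lambda_{k+1}-\lambda_{q+1}}. \tag{3}
$$

*(b) Given any $\hat g_1,\dots,\hat g_q\in W_q$, there are $\hat g_{q+1},\dots,\hat g_k\in W_k$ and $\hat f_{q+1},\dots,\hat f_k\in\operatorname{span}\{f_1,\dots,f_k\}$ for which both $\sum_{i=q+1}^k\|f_i-\hat g_i\|^2$ and $\sum_{i=q+1}^k\|\hat f_i-g_i\|^2$ are at most*

$$
\frac{\sum_{i=q+1}^k(\gamma_i-\lambda_{q+1})+\lambda_{k+1}\sum_{i=1}^q\|f_i-\hat g_i\|^2}{\lambda_{k+1}-\lambda_{q+1}}. \tag{4}
$$

*Proof.* (a) Put $\Delta=\lambda_{k+1}-\lambda_1$ and $\delta=\lambda_{k+1}-\lambda_{q+1}$, so that $\Delta\ge\delta>0$. By (1), enlarging $W_q$ to $W_k$ decreases the squared distance to $f_j$ by

$$
p_j=r_q(j)-r_k(j)=\sum_{i=q+1}^k|g_i^*f_j|^2\ge0.
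$$

Summing (2) over $q<i\le k$, we get

$$
\begin{aligned}
\sum_{i=q+1}^k(\lambda_{k+1}-\gamma_i)
&=\sum_{j=1}^N(\lambda_{k+1}-\lambda_j)\,p_j\\
&\le\Delta\sum_{j=1}^q p_j+\delta\sum_{j=q+1}^k p_j\\
&\le\Delta E_q+\delta(k-q)-\delta E_k.
\end{aligned} \tag{5}
$$

The first inequality follows from the ordering of the eigenvalues. The second uses $\Delta p_j\le\Delta r_q(j)-\delta r_k(j)$ for $j\le q$, and $p_j\le1-r_k(j)$ for $q<j\le k$. Since $\delta-(\lambda_{k+1}-\gamma_i)=\gamma_i-\lambda_{q+1}$, this rearranges to (3).

(b) The right-hand side of (3) is at most (4), because $\lambda_1\ge0$ and $E_q\le\sum_{i\le q}\|f_i-\hat g_i\|^2$. For $q<i\le k$, let $\hat g_i$ be the projection of $f_i$ onto $W_k$. For $i\le k$, let $\hat f_i$ be the projection of $g_i$ onto $\operatorname{span}\{f_1,\dots,f_k\}$. By Pythagoras' theorem,

$$
E_k=\sum_{i=1}^k r_k(i)=k-\sum_{i,j=1}^k|g_i^*f_j|^2=\sum_{i=1}^k\|\hat f_i-g_i\|^2 .
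$$

The two sums in (b) are obtained from the first and last sums here by omitting the terms with $i\le q$. Hence both are at most $E_k$. ∎

Part (a) does not use positive semidefiniteness, so it holds for every Hermitian matrix. Taking $q=1$ recovers [3, Corollary 5].

**Corollary 4.** *If $g_1=f_1$ and $\lambda_{k+1}>\lambda_2$, then $E_k\le\sum_{i=2}^k(\gamma_i-\lambda_2)/(\lambda_{k+1}-\lambda_2)$.*

**Example.** The coefficient of $E_q$ in (3) cannot be lowered. Take $N=3$, $k=2$, $q=1$ and $\lambda_2<\lambda_3$. For $0<\theta\le\pi/2$, let

$$
g_1=\cos\theta\,f_1+\sin\theta\,f_3,\qquad g_2=-\sin\theta\,f_1+\cos\theta\,f_3 .
$$

Then $E_1=\sin^2\theta$, $E_2=1$ and $\gamma_2=\lambda_1\sin^2\theta+\lambda_3\cos^2\theta$. The numerator in (3) equals $\lambda_3-\lambda_2$, so (3) is an equality for every $\theta$.

### 3.1 Comparison with previous work

For Theorem 1, the arguments of [3] and [6] introduce two families of projections. They bound the error of the $\hat f_i$, and then transfer that bound to the $\hat g_i$. Our proof uses only the $\hat g_i$ and needs no transfer. The saving here is modest, since those proofs are already short.

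The larger saving is in the recursive form. Its proof in [3] has four stages.

1. The $g_i$ are completed to a basis, which gives an $N\times N$ unitary matrix $Q$ of inner products with the $f_j$.
2. The ordering of the eigenvalues bounds a diagonal block of $Q$ in terms of an off-diagonal block.
3. The off-diagonal block is bounded by extending the sum to the added basis vectors and using the normalisation of the columns.
4. Rows are exchanged with columns twice, once for the error of the first group and once for that of the second.

Of these, the chain (5) keeps only the comparison of eigenvalues in stage 2. The earlier error $E_q$ needs no separate estimate, because it enters as the starting value of the distances that decrease. The final value of the same distances is $E_k$, which is why the stronger conclusion costs nothing. Symmetry between the two families is used once, and only for the supplementary statement about the $\hat f_i$.

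Working with the total error also avoids a difficulty in stage 4. The appendix of [3] equates the two sums in Theorem 3(b), with projections onto the full $k$-dimensional spans. These partial sums can differ: in the example above they are $1$ and $\cos^2\theta$. That step can be repaired by bounding both sums through the diagonal block of $Q$. In our proof the issue does not arise, since the full sums always agree.

### 3.2 Avoiding the recursion

In [3], a spectrum with several gaps is treated by applying the recursive theorem once for each group. If only the eigenvalues and Rayleigh quotients are used, a single step does at least as well. Inequality (6) below comes from rounding the weights differently in the proof of Theorem 1. It can also be deduced from [13, Lemma 2.6].

**Theorem 5.** *For every real $\tau<\lambda_{k+1}$,*

$$
E_k\le\frac{\sum_{i=1}^k\bigl(\gamma_i-\min\{\lambda_i,\tau\}\bigr)}{\lambda_{k+1}-\tau}. \tag{6}
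$$

*Moreover, let $0=k_0<k_1<\dots<k_m=k$ be such that the numbers $a_s=\lambda_{k_s+1}$ are strictly increasing. For $\tau=a_{m-1}$, the bound (6) is at most the bound obtained by iterating (3) along $k_0,\dots,k_m$, starting from $E_0=0$.*

## 4 Conclusion

Both forms of the structure theorem of Tyler and Zanetti follow from one weighted sum of decreases in squared distance. This removes the basis completion and the block estimates from the proof. It also extends the recursive bound from the last group of eigenvectors to all of them, with an optimal coefficient on the inherited error.

## Appendix A: Omitted proofs

### A.1 Proofs of Corollaries 2 and 4

In Corollary 2, the $g_i$ are unit vectors with disjoint supports, and

$$
\gamma_i=\frac{\chi_i^*(D-A)\chi_i}{\chi_i^*D\chi_i}=\Phi(S_i)\le\rho(k).
$$

Connectivity gives $\lambda_1=0<\lambda_{k+1}$, so Theorem 1 applies. In Corollary 4 we have $E_1=0$, and the claim is (3) with $q=1$. ∎

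### A.2 Proof of Theorem 5

For $j\le k$, put $w_j=\lambda_{k+1}-\min\{\lambda_j,\tau\}$. Then $w_j\ge\lambda_{k+1}-\lambda_j$ and $w_j\ge\lambda_{k+1}-\tau$. By (1) and (2),

$$
\sum_{i=1}^k(\lambda_{k+1}-\gamma_i)\le\sum_{j=1}^k w_j\bigl(1-r_k(j)\bigr)\le\sum_{j=1}^k w_j-(\lambda_{k+1}-\tau)E_k,
$$

which rearranges to (6).

For the comparison, let $T_s=\sum_{k_{s-1}<i\le k_s}(\gamma_i-a_{s-1})$. Iterating (3) gives bounds $B_s\ge E_{k_s}\ge0$, defined by $B_0=0$ and

$$
(a_s-a_{s-1})B_s=T_s+(a_s-a_0)B_{s-1}.
$$

For $s\ge2$ we have $a_s-a_0\ge a_{s-1}-a_{s-2}$. Induction on $s$ therefore gives

$$
(a_s-a_{s-1})B_s\ge T_1+\dots+T_s .
$$

Now take $\tau=a_{m-1}$. If $k_{s-1}<i\le k_s$, then $\min\{\lambda_i,\tau\}\ge a_{s-1}$. The numerator of (6) is thus at most $T_1+\dots+T_m$, and its denominator is $a_m-a_{m-1}$. Hence the right-hand side of (6) is at most $B_m$. ∎
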